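# One Likelihood Ratio: A Short Analysis of Variational Primal-Dual Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu, Yang, Wang and Wang (2023) introduced Variational Primal-Dual Policy Optimization (VPDPO) for constrained convex Markov decision processes. Their main theorem bounds its regret and constraint violation on kernelized nonlinear regulators by $\tilde O(dH\sqrt T)$. We give a short, self-contained proof, which yields the stronger bound $\tilde O(d\sqrt{HT})$. The key step reflects the optimistic model through the true one and applies the AM–GM inequality to the two likelihood ratios. The violation bound needs the cap on the multiplier to exceed the Slater bound by a margin, and we show that it fails without one. The same tools handle low-rank MDPs. There the published bound is too small by a factor of $H$, and we prove the corrected bound with a matching example.

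## 1. Introduction

A constrained convex Markov decision process (C²MDP) asks for a policy whose expected feature vector minimizes one convex function while keeping another nonpositive. VPDPO (Li et al., 2023) learns such a policy by combining gradient ascent on dual variables with optimistic planning. Its main guarantee concerns the kernelized nonlinear regulator (KNR), and the existing analysis has three layers.

(i) The optimization layer uses Fenchel biconjugation, strong Lagrangian duality, and the subdifferential of a perturbation function.

(ii) The confidence layer extends a self-normalized martingale bound from vectors to matrices by a covering net.

(iii) The estimation layer converts feature errors to value differences and decomposes them over stages. It then applies a Gaussian total variation bound, Azuma's inequality, and an elliptical potential lemma.

This suggests a question:

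<p align="center"><i>How much of this machinery does the theorem need?</i></p>

We show that elementary inequalities and the maximal inequality for supermartingales suffice.

- In place of (i), we add three optimality conditions and mix once with the Slater policy. No duality theorem is used.
- In place of (ii), we average the likelihood ratio of the data over rank-one perturbations of the true model.
- In place of (iii), we evaluate the same likelihood ratio at the optimistic model and at its mirror image. The noise cancels in their product. This bounds the error of a whole episode by the growth of one determinant, with no value functions involved.

The third step is the main simplification, and it is also what saves a factor of $\sqrt H$.

Two statements of Li et al. (2023) are false as printed. First, the cap $\Gamma$ on the multiplier cannot be taken equal to their Slater bound $\Gamma_0$ (Appendix A). They allow an upper bound to be used instead, and with $\Gamma=1+2\Gamma_0$ we obtain both of their KNR bounds in full. Second, their low-rank theorem needs $H^{3/2}$ in place of $H^{1/2}$ (Appendix B).

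### 1.1 Related Works

**Convex and constrained MDPs.** Agrawal and Devanur (2014) combined optimism with online learning of Fenchel dual variables for bandits, and Zahavy et al. (2021) developed this approach for convex MDPs. Our optimization step is a direct form of that argument and includes the gradient calculation of Zinkevich (2003). Lemma 4 is the classical exact penalty bound; compare Beck (2017, Chapter 3). Recent work treats concave utilities in linear MDPs (Lin et al., 2026) and linear constraints in low-rank MDPs (Zhou et al., 2026) with different algorithms. We know of no other proof of the VPDPO theorem.

**Provably efficient online RL.** The closest KNR analysis is that of Kakade et al. (2020), with a high-probability version by Wagenmaker et al. (2023). It rests on a simulation lemma proved by a stopping-time argument, and its rate corresponds to $dH\sqrt T$ in our normalization. Hellinger distance is known to remove horizon factors in related problems (Foster, Block and Misra, 2024; Wang et al., 2024). Our low-rank argument follows Agarwal et al. (2020) and Uehara et al. (2022), written in the bilinear form of Du et al. (2021).

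**Likelihood ratios.** Lemma 9 is a known device (Zhang, 2006; Foster et al., 2021). Lemma 11 reproves the confidence bound of Kakade et al. (2020) by the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Averaging over directions to avoid a net is familiar from PAC-Bayesian arguments (Oliveira, 2016). Inequalities of the type in Lemma 12 are known for general adapted processes (Kabanov et al., 1986; Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024). We have not seen its proof by reflection elsewhere.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_M^2=x^\top Mx$. Euclidean projection onto $\mathcal Z$ is $\Pi_{\mathcal Z}$. Expectation given the first $t$ rounds is $\mathbb E_t$. We use *Ville's inequality*: a nonnegative supermartingale that starts at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

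## 2. Background

### 2.1 MDP Setting

An episode starts at a fixed state $s_1$ and has $H$ stages. At stage $h$, a policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$ from the action set $\mathcal A$, and a model $\mathcal P$ draws $s_{h+1}\sim\mathcal P_h(\cdot\mid s_h,a_h)$. The true model $\mathcal P^*$ is unknown.

### 2.2 Constrained Convex MDP

**Definition 1 (Kernel Embedding).** Given features $\psi_h(s,a)\in\mathbb R^d$, let $\psi=(\psi_h(s_h,a_h))_{h\in[H]}$ be the feature vector of an episode. Set $\Psi^{\pi,\mathcal P}=\mathbb E_{\pi,\mathcal P}[\psi]$ and $\Psi^\pi=\Psi^{\pi,\mathcal P^*}$.

The set $\mathcal V$ of all $\Psi^\pi$ is convex. Indeed, given a random mixture of policies, take $\pi_h(\cdot\mid s)$ to be its conditional law of $a_h$ given $s_h=s$. By induction on $h$, this policy reproduces the law of each $(s_h,a_h)$ (Derman and Strauch, 1966).

The problem is to minimize $f(\Psi)$ over $\Psi\in\mathcal V$ subject to $g(\Psi)\le0$. Let $\Psi^*$ be a minimizer. For policies $\pi^1,\dots,\pi^T$, put $\Psi^{\hat\pi}=\frac1T\sum_t\Psi^{\pi^t}\in\mathcal V$ and
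$$
\operatorname{Regret}(T)=T\big(f(\Psi^{\hat\pi})-f(\Psi^*)\big),\qquad \operatorname{Violation}(T)=T\,g(\Psi^{\hat\pi}).
$$

**Assumption 2.** The functions $f,g:\mathbb R^{dH}\to\mathbb R$ are convex and $1$-Lipschitz, and $\|\psi_h\|\le B$.

Every embedding, under every model, therefore lies in the ball
$$
K=\{x:\|x\|\le r\},\qquad r=B\sqrt H.
$$

### 2.3 The Underlying Transition Models

**Kernelized Nonlinear Regulator.** States lie in $\mathbb R^d$, and
$$
s_{h+1}=W^*\phi(s_h,a_h)+\sigma\xi_h
$$
with independent noises $\xi_h\sim\mathcal N(0,I)$. The map $\phi$ into $\mathbb R^d$ is known, $\|\phi\|\le1$, and $\|W^*\|\le1$. We identify a matrix with the model it defines.

**Low-rank MDP.** The set $\mathcal A$ is finite, and $\mathcal P_h^*(s'\mid s,a)=\phi_h^*(s,a)\cdot\mu_h^*(s')$ is a density with respect to a measure $\nu$. Here $\|\phi_h^*\|\le1$, and $\|\int\omega\mu_h^*\,d\nu\|\le\sqrt d$ for every function $\omega$ with values in $[0,1]$. Each $\mathcal P_h^*$ lies in a known finite class $\mathcal M$ of transition kernels. In the notation of Li et al. (2023), $|\mathcal M|\le|\Theta||\Upsilon|$.

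## 3. Main Algorithm

### 3.1 Reformulation: Exact Penalty

**Assumption 3 (Slater Point).** Some $\Psi'\in\mathcal V$ has $g(\Psi')<0$. We write
$$
\Gamma_0=\frac{f(\Psi')-f(\Psi^*)}{-g(\Psi')}\ge0.
$$

**Lemma 4 (Exact Penalty).** *Every $\Psi\in\mathcal V$ satisfies $f(\Psi)-f(\Psi^*)\ge-\Gamma_0\,g(\Psi)_+$.*

*Proof.* Let $a=g(\Psi)_+$ and $b=-g(\Psi')$. By convexity, $(b\Psi+a\Psi')/(a+b)$ is feasible. Hence $(a+b)f(\Psi^*)\le bf(\Psi)+af(\Psi')$. Rearrange and divide by $b$. ∎

### 3.2 Solution: Primal-Dual Method

Fix a cap $\Gamma\ge0$. The dual variables $z=(\alpha,\beta,\gamma)$ range over
$$
\mathcal Z=\{(\alpha,\beta,\gamma):\|\alpha\|\le1,\ \|\beta\|\le\gamma\le\Gamma\}.
$$
The step sizes are any nonincreasing sequence with $\frac{1+\Gamma}{2r\sqrt T}\le\eta_t\le\frac{1+\Gamma}{r\sqrt t}$. For $\Gamma\ge1$ this includes the usual choices $\Gamma/(r\sqrt t)$ and $\Gamma/(r\sqrt T)$.

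> **Algorithm 1 (VPDPO; Li et al., 2023).** Start from any $z^1\in\mathcal Z$. For $t=1,\dots,T$:
>
> 1. Put $\theta^t=\alpha^t+\beta^t$. Choose $(\pi^t,\mathcal P^t)$ to minimize $\theta^t\cdot\Psi^{\pi,\mathcal P}$ over all $\pi$ and all $\mathcal P\in\mathcal C^{t-1}$. Put $\Psi^t=\Psi^{\pi^t,\mathcal P^t}$.
> 2. Choose $x^t\in K$ to minimize $f(x)-\alpha^t\cdot x$, and $y^t\in K$ to minimize $\gamma^tg(y)-\beta^t\cdot y$.
> 3. Put $v^t=(\Psi^t-x^t,\ \Psi^t-y^t,\ g(y^t))$ and $z^{t+1}=\Pi_{\mathcal Z}(z^t+\eta_tv^t)$.
> 4. Collect data with $\pi^t$ and form the confidence set $\mathcal C^t$.

**Confidence sets: KNR.** Round $t$ runs one episode of $\pi^t$, with features $\phi_h^t=\phi(s_h^t,a_h^t)$. Let $\lambda=\max\{\sigma^2,1\}$ and
$$
\Lambda_t=\lambda I+\sum_{\tau\le t,\,h}\phi_h^\tau(\phi_h^\tau)^\top,\qquad
\widehat W^t=\sum_{\tau\le t,\,h}s_{h+1}^\tau(\phi_h^\tau)^\top\Lambda_t^{-1},\qquad
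D_t=\log\det(\Lambda_t/\lambda).
$$
For $t\ge0$, set $\mathcal C^t=\{W:\|W\|\le1,\ \|(W-\widehat W^t)\Lambda_t^{1/2}\|^2\le R^t\}$.

Put $\ell=\log(e+HT/(d\delta))$. AM–GM on the eigenvalues gives $D_t\le d\log(1+HT/d)\le d\ell$, and also $\log(2T/\delta)\le2d\ell$. We allow any radii, computed from the data so far, that satisfy
$$
2\lambda+6\sigma^2\big(d+D_t+\log(2/\delta)\big)\le R^t\le\sigma^2\kappa,\qquad \kappa=C_0\,d\ell, \tag{1}
$$
where $C_0$ depends only on $\sigma$. The radius of Li et al. (2023) satisfies (1) when its unspecified constant is taken to be, say, $\max\{11,2/\sigma^2\}$.

**Confidence sets: low-rank MDP.** For each $h<H$, round $t$ follows $\pi^t$ to a state $s_h^t$, takes a uniform action $a_h^t$, and records the next state $\tilde s_h^t$. Let $\widehat{\mathcal P}_h^t\in\mathcal M$ maximize the likelihood of the first $t$ such triples. With $\iota=\log(2TH|\mathcal M|/\delta)$ and a constant $c\ge8$, the set $\mathcal C^t$ consists of the models with $\mathcal P_h\in\mathcal M$ and
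$$
\sum_{\tau\le t}\big\|(\mathcal P_h-\widehat{\mathcal P}_h^t)(\cdot\mid s_h^\tau,a_h^\tau)\big\|_1^2\le c\iota\qquad\text{for all }h<H.
$$

**Assumption 5 (Computation Oracles).** Oracles return the optimizers above, measurably and with arbitrary tie-breaking. If a confidence set is empty, any model and policy are used.

**Remark 6.** Li et al. (2023) write Steps 2 and 3 as gradient ascent on
$$
(\alpha+\beta)\cdot\Psi^t-f^*(\alpha)-\gamma g^*(\beta/\gamma),
$$
and treat the conjugates as $r$-Lipschitz. We accordingly take conjugates over $K$. Over the whole space they can be infinite, which leaves the update undefined. The function above then equals $\min_{x,y\in K}\{f(x)+z\cdot(\Psi^t-x,\Psi^t-y,g(y))\}$, and $v^t$ is a supergradient at $z^t$.

## 4. Theoretical Results

Assumptions 2, 3 and 5 hold throughout. We first reduce both guarantees to the estimation error
$$
\operatorname{Err}=\sum_{t=1}^T\|\Psi^t-\Psi^{\pi^t}\|.
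$$
Write $\widehat\Psi=\frac1T\sum_t\Psi^t$, so that $T\|\widehat\Psi-\Psi^{\hat\pi}\|\le\operatorname{Err}$.

**Lemma 7 (Dual Update).** *Let $\Psi^\circ\in K$ satisfy $g(\Psi^\circ)\le0$ and $\theta^t\cdot\Psi^t\le\theta^t\cdot\Psi^\circ$ for all $t$. Then*
$$
T\big(f(\widehat\Psi)+\Gamma g(\widehat\Psi)_+-f(\Psi^\circ)\big)\le20(1+\Gamma)r\sqrt T.
$$

*Proof.* Comparing $x^t$ and $y^t$ with $\Psi^\circ$ in Step 2 gives
$$
f(x^t)+z^t\cdot v^t\le f(\Psi^\circ)+\gamma^tg(\Psi^\circ)+\theta^t\cdot(\Psi^t-\Psi^\circ)\le f(\Psi^\circ).
$$
Take subgradients $p$ of $f$ and $q$ of $g$ at $\widehat\Psi$. Put $\bar\gamma=\Gamma\mathbf 1\{g(\widehat\Psi)>0\}$ and $\bar z=(p,\bar\gamma q,\bar\gamma)\in\mathcal Z$. The two subgradient inequalities give
$$
f(x^t)+\bar z\cdot v^t\ge f(\widehat\Psi)+\bar\gamma g(\widehat\Psi)+(p+\bar\gamma q)\cdot(\Psi^t-\widehat\Psi).
$$
The last term sums to zero over $t$. It therefore suffices to bound $\sum_t(\bar z-z^t)\cdot v^t$.

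Suppose first that $g$ vanishes somewhere in $K$. Then $|g|\le2r$ on $K$, so $\|v^t\|^2\le12r^2$. Projection is nonexpansive, so
$$
\|z^{t+1}-\bar z\|^2\le\|z^t-\bar z+\eta_tv^t\|^2. \tag{2}
$$
Expand, divide by $2\eta_t$ and sum. Since $\eta_t$ is nonincreasing and $\|z^t-\bar z\|^2\le8(1+\Gamma)^2$,
$$
\sum_t(\bar z-z^t)\cdot v^t\le\frac{4(1+\Gamma)^2}{\eta_T}+6r^2\sum_t\eta_t\le20(1+\Gamma)r\sqrt T.
$$

Otherwise $m=\max_Kg<0$, and $\bar z=(p,0,0)$ is the projection of $(p,0,\eta_tm)$. By nonexpansiveness, (2) then holds with $g-m$ in place of $g$ in $v^t$. The argument above applies to $g-m$, which is nonpositive on $K$ and vanishes somewhere in $K$. ∎

**Lemma 8 (Optimism).** *If $\mathcal P^*\in\mathcal C^t$ for all $t<T$, then*
$$
\begin{aligned}
\operatorname{Regret}(T)&\le20(1+\Gamma)r\sqrt T+\operatorname{Err},\\
(\Gamma-\Gamma_0)\operatorname{Violation}(T)_+&\le(1+\Gamma)\big(20r\sqrt T+\operatorname{Err}\big).
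\end{aligned}
$$
*In particular, $\operatorname{Violation}(T)\le40r\sqrt T+2\operatorname{Err}$ when $\Gamma\ge1+2\Gamma_0$.*

*Proof.* By Step 1, Lemma 7 applies with $\Psi^\circ=\Psi^*$. The first bound follows because $f$ is $1$-Lipschitz. Since $f+\Gamma g_+$ is $(1+\Gamma)$-Lipschitz, we also get
$$
\operatorname{Regret}(T)+\Gamma\operatorname{Violation}(T)_+\le(1+\Gamma)\big(20r\sqrt T+\operatorname{Err}\big).
$$
Finally, Lemma 4 at $\Psi^{\hat\pi}$ gives $\operatorname{Regret}(T)\ge-\Gamma_0\operatorname{Violation}(T)_+$. ∎

For both transition models, one inequality passes from conditional expectations to observed quantities.

**Lemma 9.** *Let $Y_t\in(-\infty,\infty]$ be adapted to a filtration $(\mathcal G_t)$, with $q_t=\mathbb E[e^{-Y_t}\mid\mathcal G_{t-1}]<\infty$. With probability at least $1-\delta$, for all $n$,*
$$
\sum_{t\le n}(1-q_t)\le\sum_{t\le n}Y_t+\log(1/\delta).
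$$

*Proof.* Since $qe^{1-q}\le1$, the process $\exp\sum_{t\le n}(1-q_t-Y_t)$ is a supermartingale. Apply Ville's inequality. ∎

### 4.1 Analysis of the KNR Case

**Theorem 10.** *Run Algorithm 1 on a KNR with radii satisfying (1) and $\Gamma\ge1+2\Gamma_0$. With probability at least $1-\delta$,*
$$
\operatorname{Regret}(T)\le20\,\Gamma B\sqrt{HT}+CBd\sqrt{HT}\,\ell,\qquad
\operatorname{Violation}(T)\le CBd\sqrt{HT}\,\ell,
$$
*where $\ell=\log(e+HT/(d\delta))$ and $C$ depends only on $\sigma$. The regret bound holds for every $\Gamma\ge0$. The violation bound holds for every $\Gamma>\Gamma_0$ after multiplication by $(1+\Gamma)/(\Gamma-\Gamma_0)$.*

The main theorem of Li et al. (2023, Section 4.1) has $CBdH\sqrt T$ where ours has $CBd\sqrt{HT}$, so it follows from Theorem 10. The term $e$ only keeps the logarithm at least $1$. For comparison, their proof applies Cauchy–Schwarz to $TH$ terms with the factor $\sqrt T$. With $\sqrt{TH}$ restored, that calculation gives $dH^{3/2}\sqrt T$.

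### 4.2 Proof of Theorem 10

Let $A$ be any $d\times d$ matrix determined by the first $t-1$ rounds. The likelihood ratio of episode $t$ under $W^*+\sigma A$ against $W^*$ is
$$
L_t(A)=\exp\sum_{h=1}^H\Big(\xi_h^t\cdot A\phi_h^t-\tfrac12\|A\phi_h^t\|^2\Big),
$$
because the policy factors cancel. In particular, $\mathbb E_{t-1}L_t(A)=1$. We use this identity in each of the next two lemmas.

**Lemma 11 (Confidence Ball).** *With probability at least $1-\delta/2$, we have $W^*\in\mathcal C^t$ for all $t$.*

*Proof.* Let $S_t=\sum_{\tau\le t,\,h}\xi_h^\tau(\phi_h^\tau)^\top$ and $N_t=S_t\Lambda_t^{-1/2}$. Draw $u$ uniformly from the unit sphere and $w\sim\mathcal N(0,I/\lambda)$, independently of each other and of the data. The average
$$
M_t=\mathbb E_{u,w}\prod_{\tau\le t}L_\tau(uw^\top)=\mathbb E_{u,w}\exp\Big(u^\top S_tw-\tfrac12w^\top(\Lambda_t-\lambda I)w\Big)
$$
is a martingale with $M_0=1$. Completing the square in $w$ gives
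$$
M_t=\mathbb E_u\exp\big(\tfrac12\|N_t^\top u\|^2-\tfrac12D_t\big).
$$

Let $u_0$ be a top left singular vector of $N_t$. The ball of radius $1/3$ centered at $2u_0/3$ lies inside the unit ball and within angle $\pi/6$ of $u_0$. Since $u$ is distributed as the direction of a uniform point of the unit ball, $(u\cdot u_0)^2\ge3/4$ with probability at least $3^{-d}$. Hence
$$
M_t\ge3^{-d}\exp\big(\tfrac38\|N_t\|^2-\tfrac12D_t\big).
$$
By Ville's inequality, with probability at least $1-\delta/2$ we have $M_t\le2/\delta$ for all $t$. On this event $\|N_t\|^2\le3(d+D_t+\log(2/\delta))$.

Finally, $(\widehat W^t-W^*)\Lambda_t^{1/2}=\sigma N_t-\lambda W^*\Lambda_t^{-1/2}$. Its squared norm is at most $2\sigma^2\|N_t\|^2+2\lambda\le R^t$. ∎

**Lemma 12 (Reflection).** *Write the model chosen in round $t$ as $W^*+\sigma A$, and let $Q=\sum_h\|A\phi_h^t\|^2$. Then*
$$
\|\Psi^t-\Psi^{\pi^t}\|^2\le16r^2\,\mathbb E_{t-1}\big[1-e^{-Q/4}\big].
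$$

*Proof.* Write $\mathbb E=\mathbb E_{t-1}$ and $L_\pm=L_t(\pm A)$. Both ratios have mean one, and $L_+L_-=e^{-Q}$. By AM–GM, $\sqrt{L_+}+\sqrt{L_-}\ge2e^{-Q/4}$. Therefore
$$
\mathbb E(\sqrt{L_+}-1)^2\le\sum_\pm\mathbb E(\sqrt{L_\pm}-1)^2=4-2\,\mathbb E\big[\sqrt{L_+}+\sqrt{L_-}\big]\le4\,\mathbb E\big[1-e^{-Q/4}\big].
$$
Now $\Psi^t-\Psi^{\pi^t}=\mathbb E[(L_+-1)\psi]$ and $\|\psi\|\le r$. Cauchy–Schwarz and $\mathbb E(\sqrt{L_+}+1)^2\le4$ give
$$
\|\Psi^t-\Psi^{\pi^t}\|^2\le r^2\big(\mathbb E|L_+-1|\big)^2\le4r^2\,\mathbb E(\sqrt{L_+}-1)^2.\qquad∎
$$

*Proof of Theorem 10.* Let $X=\sum_h\|\phi_h^t\|_{\Lambda_{t-1}^{-1}}^2$ and $Y_t=D_t-D_{t-1}$. Since $\det(I+G)\ge1+\operatorname{tr}G$ for positive semidefinite $G$, we have $e^{Y_t}\ge1+X$.

Suppose that $W^*\in\mathcal C^{t-1}$, an event determined before round $t$. The chosen model also lies in $\mathcal C^{t-1}$, so $\|A\Lambda_{t-1}^{1/2}\|^2\le4\kappa$ by (1). Thus $Q\le4\kappa X$ on every trajectory. A minimum is at most a weighted average, so
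$$
1-e^{-Q/4}\le\min\{1,\kappa X\}\le\frac{X\cdot1+1\cdot\kappa X}{X+1}\le(1+\kappa)\big(1-e^{-Y_t}\big).
$$

The events of Lemma 11 and of Lemma 9 at level $\delta/2$ hold together with probability at least $1-\delta$. On them, Cauchy–Schwarz and Lemma 12 give
$$
\operatorname{Err}^2\le16r^2T(1+\kappa)\sum_t\mathbb E_{t-1}\big[1-e^{-Y_t}\big]\le16r^2T(1+\kappa)\big(D_T+\log(2/\delta)\big).
$$
The last factor is at most $3d\ell$, and $\kappa=C_0d\ell$. Hence $\operatorname{Err}\le CBd\sqrt{HT}\,\ell$, and Lemma 8 finishes the proof. ∎

### 4.3 Analysis of the Low-rank MDP Case

**Theorem 13.** *Run Algorithm 1 on a low-rank MDP with $\Gamma\ge1+2\Gamma_0$. With probability at least $1-\delta$,*
$$
\operatorname{Regret}(T)\le20\,\Gamma B\sqrt{HT}+CU,\qquad\operatorname{Violation}(T)\le CU,
$$
*where $C$ depends only on $c$, and*
$$
U=BH^{3/2}\sqrt{Td\iota\,(d+|\mathcal A|\iota)}=O\big(BH^{3/2}d\sqrt{|\mathcal A|T}\,\iota\big).
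$$

Li et al. (2023, Section 4.3) state the last expression with $H^{1/2}$, because a sum over stages is dropped at the end of their proof. Appendix B shows that the exponent $3/2$ cannot be lowered for this algorithm.

### 4.4 Proof of Theorem 13

For a stage $h<H$ and a kernel $P\in\mathcal M$, write $\Delta_{h,P}(s,a)=\|(P-\mathcal P_h^*)(\cdot\mid s,a)\|_1\le2$. Below, $\mathbb E_\pi$ is expectation over a fresh episode of $\pi$ in the true model.

**Lemma 14 (Confidence Sets).** *With probability at least $1-\delta$, for all $t$ we have $\mathcal P^*\in\mathcal C^t$, and every $\mathcal P\in\mathcal C^t$ and $h<H$ satisfy*
$$
\sum_{\tau\le t}\mathbb E_{\pi^\tau}\Big[\max_a\Delta_{h,\mathcal P_h}(s_h,a)^2\Big]\le b:=8(c+1)|\mathcal A|\iota.
$$

*Proof.* For each pair $(h,P)$ we apply Lemma 9 twice, at level $\delta/(2H|\mathcal M|)$, and take a union bound. Abbreviate $\Delta_\tau=\Delta_{h,P}(s_h^\tau,a_h^\tau)$.

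First take $Y_\tau=\frac12\log(\mathcal P_h^*/P)(\tilde s_h^\tau\mid s_h^\tau,a_h^\tau)$, conditioning on the earlier rounds and on $(s_h^\tau,a_h^\tau)$. By Cauchy–Schwarz,
$$
1-q_\tau=\tfrac12\int\big(\sqrt P-\sqrt{\mathcal P_h^*}\big)^2d\nu\ge\Delta_\tau^2/8.
$$
For $P=\widehat{\mathcal P}_h^t$ we have $\sum_{\tau\le t}Y_\tau\le0$, so $\sum_{\tau\le t}\Delta_\tau^2\le8\iota$. Thus $\mathcal P^*\in\mathcal C^t$. By the triangle inequality, $\sum_{\tau\le t}\Delta_\tau^2\le4c\iota$ whenever $P=\mathcal P_h$ with $\mathcal P\in\mathcal C^t$.

Next take $Y_\tau=\Delta_\tau^2/4\in[0,1]$, conditioning on the earlier rounds only. Since $1-e^{-y}\ge y/2$ on $[0,1]$, these same kernels satisfy $\sum_{\tau\le t}\mathbb E_{\tau-1}\Delta_\tau^2\le8(c+1)\iota$. The action is uniform, so passing to the maximum over $a$ costs at most a factor $|\mathcal A|$. ∎

*Proof of Theorem 13.* Work on the event of Lemma 14. Fix $h<H$ and let $\omega_t(s)=\max_a\Delta_{h,\mathcal P_h^t}(s,a)$. For $h\ge2$, the low-rank structure gives
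$$
\mathbb E_{\pi^\tau}[\omega_t(s_h)]=m_\tau\cdot\zeta_t,\qquad m_\tau=\mathbb E_{\pi^\tau}[\phi_{h-1}^*(s_{h-1},a_{h-1})],\qquad\zeta_t=\int\omega_t\mu_{h-1}^*\,d\nu.
$$
For $h=1$, let every $m_\tau$ be the same unit vector and $\zeta_t=\omega_t(s_1)m_1$. In both cases $\|m_\tau\|\le1$ and $\|\zeta_t\|^2\le4d$.

Let $\Sigma_t=I+\sum_{\tau\le t}m_\tau m_\tau^\top$. Since $\mathcal P^t\in\mathcal C^{t-1}$, Lemma 14 and Jensen's inequality give $\|\zeta_t\|_{\Sigma_t}^2\le4d+b+4$. Also,
$$
\|m_t\|_{\Sigma_t^{-1}}^2=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}},
$$
and these terms sum to at most $d\log(1+T/d)\le d\iota$. By Cauchy–Schwarz,
$$
\sum_t\mathbb E_{\pi^t}[\omega_t(s_h)]\le\sqrt{Td\iota\,(4d+b+4)}.
$$

Now replace $\mathcal P_h^*$ by $\mathcal P_h^t$ one stage at a time, starting from the last. The replacement at stage $h$ moves the law of an episode of $\pi^t$ by at most $\mathbb E_{\pi^t}[\omega_t(s_h)]$ in $L^1$, and so moves its embedding by at most $r$ times this. Summing over $h$ and $t$ gives $\operatorname{Err}\le rH\sqrt{Td\iota(4d+b+4)}$. Apply Lemma 8. ∎

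## 5. Conclusion

The KNR guarantee for VPDPO follows from a deterministic gradient calculation and one likelihood ratio. Averaging the ratio gives the confidence set, and reflecting it gives the estimation error. Because the proof compares whole episodes, the horizon enters only through a logarithm and the radius $B\sqrt H$ of the feature vector.

## Appendix A. The Cap Must Exceed the Slater Bound

**Proposition 15.** *With $\Gamma=\Gamma_0$, Algorithm 1 can have $\operatorname{Violation}(T)=T$.*

*Proof.* Take $H=d=B=1$, $\mathcal A=\{-1,1\}$, $\psi_1(s,a)=a$, $f(x)=-x$ and $g(x)=x$, with any dynamics. Then $\Psi^*=0$, and every Slater point gives $\Gamma_0=1$.

Start at $z^1=(-1,1,1)$. The three objectives in Steps 1 and 2 vanish identically, so $\Psi^1=x^1=y^1=1$ is a valid choice. Then $v^1=(0,0,1)$ and $z^2=\Pi_{\mathcal Z}(-1,1,1+\eta_1)=z^1$. The algorithm can therefore play $a=1$ in every round. ∎

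## Appendix B. The Horizon Exponent in the Low-rank Case

**Proposition 16.** *For $H\ge2560$ and $T=H^2$, there is a low-rank instance with $d=|\mathcal A|=|\mathcal M|=2$, $B=1$ and $\Gamma_0=0$ on which every run of Algorithm 1 with $\Gamma\in[0,1]$ has*
$$
\operatorname{Regret}(T)\ge H^{3/2}\sqrt T/1024.
$$

*Proof.* States and actions are $0$ and $1$, and $s_1=0$. Under the true kernel the state never changes. The other kernel differs only in that action $1$ moves state $0$ to state $1$ with probability $\varepsilon=1/(2H)$. Both are low-rank, with $\phi(s,a)$ the vector of transition probabilities and $\mu$ the standard basis. Since $T(2\varepsilon)^2=1\le c\iota$, no model ever leaves the confidence set.

Let $\psi_h(s,a)=(a/32-s,\,0)$, $f(\Psi)=H^{-1/2}\sum_h(\Psi_h)_1$ and $g\equiv-1$. Then $f(\Psi^*)=0$, and taking $\Psi'=\Psi^*$ gives $\Gamma_0=0$.

A policy with $n=\sum_h\pi_h(1\mid0)$ has true cost $n/(32\sqrt H)$. Under any model in the class it reaches state $1$ with probability at most $\varepsilon n$, so its planned cost is at least $-n/(2\sqrt H)$. Averaging over rounds,
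$$
f(\widehat\Psi)\ge-16\operatorname{Regret}(T)/T.
$$

Let $\Psi^\circ$ be the embedding of always playing $1$ under the second kernel. There $s_h=1$ has probability $1-(1-\varepsilon)^{h-1}\ge(h-1)/(4H)$, so $f(\Psi^\circ)\le-\sqrt H/32$. Lemma 7 applies to $\Psi^\circ$ and gives
$$
f(\widehat\Psi)\le-\frac{\sqrt H}{32}+\frac{40}{\sqrt H}\le-\frac{\sqrt H}{64}.
$$
Hence $\operatorname{Regret}(T)\ge T\sqrt H/1024=H^{3/2}\sqrt T/1024$. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014. arXiv:1402.5758.
- A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.
- V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 2004.
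- C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37, 1966.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.
- D. J. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields* 71, 1986.
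- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020. arXiv:2006.12466.
- Z. Li, B. Liu, Z. Yang, Z. Wang and M. Wang. Double duality: Variational primal-dual policy optimization for constrained reinforcement learning. *JMLR* 24(385):1–43, 2023. arXiv:2402.10810.
- M. Q. Lin, A. Magd and S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
- R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 2016.
- M. Uehara, X. Zhang and W. Sun. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.
- A. Wagenmaker, G. Shi and K. Jamieson. Optimal exploration for model-based RL in nonlinear systems. arXiv:2306.09210, 2023.
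- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021. arXiv:2106.00661.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.
- C. Zhou, C. Zhang, W. Bai, H. Zhao and H. Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
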